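\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\def\R{\mathbb{R}}
\def\vth{v_{\mathrm{th}}}

\title{Prescribing the Spike Trains of Distinct Slow--Fast FitzHugh--Nagumo Neurons with One Time-dependent Membrane Capacitance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stimulus that acts on the membrane capacitance usually reaches many neurons at once. We ask how independently these neurons can be made to fire. We consider finitely many uncoupled excitable neurons that start at rest and share one capacitance $C(t)$. The capacitance is taken small, which is equivalent to slow recovery, and how small depends on the population and on the accuracy required. We prove the following. (a) If no two FitzHugh--Nagumo neurons have the same parameters, one capacitance makes each of them fire its own prescribed finite or infinite spike train, to any given tolerance and with no extra spike. The trains must begin after an explicit preparation time and respect an explicit refractory period. (b) After the preparation, the capacitance is a periodic square wave that does not depend on the trains. The ratio of its two values can be any number above the ratio that a single jump needs to fire the least excitable neuron. (c) In the Hodgkin--Huxley model with instantaneous sodium activation, $N$ pulses of at most ten percent fire any chosen subset of $N$ neurons, provided their parameters are near the classical values and their threshold ratios are distinct. These are existence results for noiseless neurons with known parameters.
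\end{abstract}

\noindent{\bf Keywords:} FitzHugh--Nagumo equation, time-dependent capacitance, selective stimulation, canards.

\noindent{\bf AMS subject classifications 2020:} 37N25, 34E17, 93B05.

\section{Introduction}

The charge on a cell membrane is the product of its capacitance and its voltage. When the capacitance changes quickly, the charge has no time to follow and the voltage is rescaled. A neuron can therefore be stimulated without injecting any current. Courdurier, Medina and Paduro \cite{CMP} analyzed this effect in a single FitzHugh--Nagumo (FHN) neuron. They proved that suitable jumps of the capacitance produce action potentials, and gave conditions under which small, slow or rapidly repeated variations do not.

In this paper the same capacitance acts on $N$ neurons:
\begin{equation}\label{pop}
\left\{\begin{array}{rl}
\frac{d}{dt}(C(t)v_i)&=f(v_i)-w_i,\qquad f(v)=v-v^3/3,\\[2pt]
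\frac{d}{dt}w_i&=\varepsilon_i(v_i-\gamma_iw_i+\beta_i),
\end{array}\right.\qquad i=1,\dots,N.
\end{equation}
Here $v_i$ is the voltage, $w_i$ is the recovery variable, and each neuron starts at its equilibrium $(v_{*,i},w_{*,i})$.

Our question is which patterns of spikes one function $C(t)$ can produce. A single jump recruits the neurons in the order of their thresholds, so one might expect that a neuron cannot be fired without also firing the more excitable ones. We show that there is no such restriction. After a silent preparation, distinct excitable neurons can be given unrelated spike trains, with any positive lower bound on the gaps between spikes and any positive timing tolerance.

\subsection{Biological motivation}

Capacitance changes are one proposed mechanism of ultrasound neuromodulation. An ultrasound focus contains many cells, so selectivity has to come from the waveform. Simulations indicate that pulsing protocols can favor one cell type or fiber type over another \cite{Lemaire,Plaksin}. In electrical stimulation, subthreshold prepulses are used to make the most excitable fibers temporarily less excitable \cite{Grill}. Our construction uses the same physiological effect.

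The closest mathematical results concern other models. Ching and Ritt \cite{Ching} and Nandi, Sch\"attler, Ritt and Ching \cite{Nandi} studied integrate-and-fire neurons with a common input. There, selective firing requires inequalities between the parameters, and it fails for some pairs of distinct neurons. Li, Dasanayake and Ruths \cite{Li} proved controllability of finite ensembles of distinct phase oscillators. Their argument uses the recurrence of the unforced motion, which a resting neuron lacks, and it prescribes the final state rather than the whole spike train. For one FHN neuron with slow recovery, Paduro, Chaillet and Sigalotti \cite{PCS} obtained tonic spiking from a square-wave envelope in temporal interference stimulation. We know of no earlier result that prescribes independent spike trains in a population of FHN neurons through one common input.

\begin{definition}[Capacitances and spikes]
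All capacitances in this paper are piecewise constant, right-continuous, bounded between two positive constants, and have finitely many jumps in bounded intervals. Solutions are understood as in \cite{CMP}: the charge $u_i=Cv_i$ and the variable $w_i$ are continuous. A \emph{spike} is a maximal time interval on which $v_i>0$, and its \emph{onset} is the left endpoint of that interval.
\end{definition}

A jump of $C$ preserves the sign of $v_i$, so it cannot by itself start or end a spike.

\begin{definition}[Excitable parameters]
A triple $(\varepsilon,\beta,\gamma)$ of positive numbers is \emph{excitable} if
\[
\beta^2/\gamma^2>\tfrac49(1-1/\gamma)^3,\qquad 3\beta+2\gamma>3,\qquad \beta<\sqrt3 .
\]
\end{definition}

By \cite[Lemma 6]{CMP}, an excitable neuron has a unique equilibrium, with $v_*<-1$ and $w_*<0$. Since $w_*=f(v_*)$, we also have $w_*>-2/3$.

\subsection{Main results}

For $|w|<2/3$, let $v_L(w)<v_M(w)<v_R(w)$ be the roots of $f(v)=w$. We call them the left, middle and right branches. The function
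\[
\rho(w)=v_L(w)/v_M(w),\qquad -2/3<w<0,
\]
increases from $1$ to $\infty$. Multiplying the capacitance by $\rho(w)$ moves a point of the left branch exactly onto the middle branch. Hence, in the limit of small capacitance,
\[
K_*=\max_i\rho(w_{*,i})
\]
is the ratio that one jump needs in order to fire the least excitable neuron. For the values $\beta=0.65$, $\gamma=0.7$ used in \cite{CMP}, $\rho(w_*)\approx1.25$.

Let $L_i(w)$, $M_i(w)$, $R_i(w)$ be the values of $\varepsilon_i(v-\gamma_iw+\beta_i)$ on the three branches. The cubic $v-\gamma_if(v)+\beta_i$ has the sign of $v-v_{*,i}$. Therefore $L_i(w)<0$ for $w>w_{*,i}$, and
\[
R_i>M_i\geq M_0:=\min_j\min_{|v|\leq1}\varepsilon_j\big(v-\gamma_jf(v)+\beta_j\big)>0 .
\]
Given $K>K_*$, put $w_c=\rho^{-1}(K)$, so that $w_{*,i}<w_c<0$. The preparation time and the refractory periods are
\[
T_0=3+\frac{4}{3M_0},\qquad
D_i=\int_{w_c}^{-w_c}\left(\frac1{R_i(w)}+\frac1{|L_i(w)|}\right)dw .
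\]

\begin{theorem}[One capacitance prescribes all spike trains]\label{main}
Let the triples $(\varepsilon_i,\beta_i,\gamma_i)$, $i=1,\dots,N$, be excitable and pairwise distinct. Let $K>K_*$ and $0<\mu\leq1$. The following holds for every sufficiently small $\tau>0$ and every $\eta>0$ that is sufficiently small depending on $\tau$.

For each $i$, choose an empty, finite or infinite sequence of times with
\[
s_{i,1}\geq T_0,\qquad s_{i,n+1}-s_{i,n}\geq D_i+\mu .
\]
Then there is a capacitance $C:[0,\infty)\to[\eta,K\eta]$ such that:
\begin{enumerate}[(a)]
\item Neuron $i$ of \eqref{pop} has exactly one spike with onset in each interval $(s_{i,n},s_{i,n}+\mu)$, and no other spike. This spike reaches a voltage above $\sqrt3$ and ends before $s_{i,n}+D_i+\mu$.
\item On $[T_0,\infty)$, $C$ is $\tau$-periodic, equal to $K\eta$ on the first half of each period and to $\eta$ on the second half. The times $s_{i,n}$ affect $C$ only through the heights of $N$ pulses in $[0,T_0]$.
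\end{enumerate}
\end{theorem}

These spikes are action potentials for every threshold in the range $(0,\sqrt3)$ used in \cite{CMP}. The numbers $K_*$, $T_0$ and $D_i$ involve neither $N$ nor the distances between the parameters. The required smallness of $\tau$ and $\eta$ does depend on the population, as well as on $K$ and $\mu$. If time is measured in units of $\eta$, the theorem concerns capacitances in $[1,K]$ and slow recovery rates $\eta\varepsilon_i$. It is consistent with the silence under rapid oscillations proved in \cite[Theorem 5]{CMP}: there the period tends to zero at fixed capacitance values, while here $\eta\ll\tau$.

Since $D_i\to0$ as $K\to\infty$, the refractory restriction can be made as weak as desired. This gives an exact criterion.

\begin{corollary}\label{iff}
For excitable neurons, the following are equivalent.
\begin{enumerate}[(i)]
\item The parameter triples are pairwise distinct.
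\item For any $N$ increasing sequences $(s_{i,n})_n$ in $[T_0,\infty)$ whose gaps have a positive lower bound, and any sufficiently small $\mu>0$, some capacitance gives neuron $i$ exactly one spike with onset in each $(s_{i,n},s_{i,n}+\mu)$ and no other spike.
\end{enumerate}
\end{corollary}

The mechanism is as follows. A pulse at the threshold of a neuron places it on the repelling middle branch, where it becomes less excitable. A very small change of the pulse height decides how long it stays there and on which side it leaves. That choice can bring the neuron back to threshold at a later pulse, where the remaining freedom is used again. One pulse height thus controls the entire future of one neuron. The $N$ tunings interfere with each other, and a topological argument shows that they can be made simultaneously.

Several ingredients are classical. Threshold trajectories along the middle branch go back to FitzHugh \cite{FitzHugh} and are now called canards \cite{canard}. Their role in the symbolic dynamics of a single forced oscillator is known from \cite{Levinson,Haiduc}. We find them by Wa\.zewski's exit argument \cite{Wazewski}. The method of stretching paths and the final intersection theorem are taken from Pireddu and Zanolin \cite{PZ}.

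\subsection{Extension to the HH neuron model}

A local version of the construction, for one round of firing, applies to models of the form
\begin{equation}\label{gen}
\frac{d}{dt}(C(t)v)=F(v,x;\lambda),\qquad \frac{dx}{dt}=G(v,x;\lambda).
\end{equation}
Here $F$ and $G$ are smooth, $x$ is a vector of gating variables, and $\lambda$ is a vector of parameters. Let $(v_*,x_*)$ be an equilibrium for $\lambda=\lambda_0$, and let $\Theta>0$. We make three assumptions at $\lambda=\lambda_0$.
\begin{enumerate}[label=(H\arabic*)]
\item On $(-\infty,\Theta]$, the function $F(\cdot,x_*)$ has exactly two zeros $v_*<\vth<0$. They are simple, and $F$ is negative between them. We denote their continuations by $v_L(x;\lambda)$ and $v_M(x;\lambda)$, and put $\rho=v_L/v_M$.
\item The linearization of $x'=G(v_L(x),x)$ at $x_*$ has all its eigenvalues in the open left half-plane.
\item $\nabla_x\rho(x_*)\cdot G(\vth,x_*)>0$.
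\end{enumerate}
The last assumption says that a neuron held at threshold becomes less excitable. By (H2), the rest state continues to $x_*(\lambda)$ for nearby $\lambda$. We call $\rho(x_*(\lambda);\lambda)$ the \emph{threshold ratio} of the neuron with parameter $\lambda$.

\begin{theorem}[Firing any subset]\label{subset}
Assume (H1)--(H3), and let $K>v_*/\vth$. There are $T>0$ and a neighborhood $U$ of $\lambda_0$ with the following property. Take any number $N$ of neurons \eqref{gen}, starting at rest, with parameters in $U$ and pairwise distinct threshold ratios. For every sufficiently small $\eta>0$ and every $S\subset\{1,\dots,N\}$, there is a capacitance $C:[0,\infty)\to[\eta,K\eta]$, equal to $\eta$ outside $N$ rectangular pulses, such that:
\begin{enumerate}[(a)]
\item every neuron in $S$ reaches $v\geq\Theta$ by time $T$;
\item every other neuron satisfies $v(t)<\vth/K$ for all $t\geq0$.
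\end{enumerate}
\end{theorem}

\begin{corollary}\label{HH}
Theorem \ref{subset} applies to the Hodgkin--Huxley (HH) model with instantaneous sodium activation (Appendix \ref{appHH}), near the classical values of $\lambda=(g_{Na},g_K,g_L,E_L)$, with $\Theta=40$~mV and $K=1.1$. The neurons outside $S$ stay below $-54$~mV. The threshold ratios are pairwise distinct for almost every choice of the $N$ parameter vectors in $U$.
\end{corollary}

We do not treat the four-dimensional HH model with its original sodium kinetics.

\subsection{Organization of the paper}

Section \ref{sec2} collects the slow--fast estimates and builds an $N$-parameter family of capacitances. Section \ref{sec3} selects the parameters and proves Theorem \ref{main} and Corollary \ref{iff}. Section \ref{sec4} proves Theorem \ref{subset} and Corollary \ref{HH}.

\section{Construction of the capacitance}\label{sec2}

Fix the population, $K$ and $\mu$ as in Theorem \ref{main}. We omit the index $i$ when discussing one neuron. Throughout Sections \ref{sec2} and \ref{sec3}, $\tau$ is small,
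\[
\delta=\tau^3,
\]
and $\eta$ is small depending on $\tau$. The constants in $O(\cdot)$ depend only on the population, $K$ and $\mu$.

\subsection{The equation for the charge: fast and slow motion}

The charge satisfies $u'=f(u/C)-w$. Solutions exist for all time, and $(u,w)$ depends continuously on the capacitance \cite[Proposition 8 and Corollary 12]{CMP}. We often use that
\begin{equation}\label{zero}
u'=-w\quad\text{when }u=0 .
\end{equation}

Fix $J=[-b,b]\subset(-2/3,2/3)$ with every $w_{*,i}$ in its interior. Suppose that $\eta\leq C\leq K\eta$ and $w\in J$. If $u=2K\eta$, then $v\geq2$ and $u'<0$. Similarly, $u'>0$ if $u=-2K\eta$. Hence $|v|\leq2K$ and $|w'|\leq B$, where
\[
B=\max\{|\varepsilon_i(v-\gamma_iw+\beta_i)|:\ 1\leq i\leq N,\ |v|\leq2K,\ w\in J\}.
\]
The estimates below are made up to the first exit of $w$ from $J$. Wherever we apply them, they keep $w$ within $O(\tau)$ of $[w_*,-w_c]$, so no exit occurs. We write $v_L$ for $v_L(w(t))$, and likewise for the other branches.

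\begin{lemma}[Fast motion]\label{fast}
Let $\eta\leq C\leq K\eta$.
\begin{enumerate}[(i)]
\item Suppose that $v$ is at distance at least $\delta$ from all three branches. Then the right derivatives of $u/\eta-v_L$ and $u/\eta-v_R$ have the sign of $f(v)-w$ and modulus at least $4K/\tau^4$.
\item Suppose that $C$ is constant on an interval. If $v\leq v_M-\delta$ at some time, then $|v-v_L|\leq\delta$ at most $\tau^4$ later, unless the interval has ended. If $v\geq v_M+\delta$, the same holds for $|v-v_R|\leq\delta$. Both $|v-v_L|\leq\delta$ and $|v-v_R|\leq\delta$, once true, remain true until the interval ends.
\end{enumerate}
\end{lemma}

\begin{proof}
At distance at least $\delta$ from the branches, $|f(v)-w|\geq c_\delta>0$. The branches move with speed $O(1)$, while $|u'|/\eta\geq c_\delta/\eta$. This proves (i) for small $\eta$. For constant $C$ we have in the same way $|v'|\geq c_\delta/(K\eta)$. The signs of $f(v)-w$ on the four intervals separated by the branches are $+,-,+,-$, and (ii) follows.
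\end{proof}

We say that a solution \emph{follows} a branch during a time interval if it is within $\delta$ of that branch, except for a time $O(\tau^4)$ in each interval on which $C$ is constant. We use this notion on time intervals of length $O(1)$ containing $O(1/\tau)$ jumps. The exceptional times then have total length $O(\tau^3)$, and Gronwall's inequality gives
\begin{equation}\label{track}
w=W+O(\tau^3).
\end{equation}
Here $W$ has the same initial value as $w$ and solves $W'=L(W)$, $W'=M(W)$ or $W'=R(W)$, according to the branch.

The next lemma locates a solution after the capacitance is multiplied by $\rho(\vartheta)$.

\begin{lemma}[Effect of a jump]\label{jump}
Let $\vartheta\in(-2/3,0)$ and $w\in J$. Then
\begin{align*}
w\geq\vartheta+2\delta&\ \Rightarrow\ (v_L+\delta)/\rho(\vartheta)\leq v_M-\delta,\\
w\leq\vartheta-2\delta&\ \Rightarrow\ (v_L-\delta)/\rho(\vartheta)\geq v_M+\delta,\\
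w\leq-\vartheta-2\delta&\ \Rightarrow\ (v_R-\delta)/\rho(\vartheta)\geq v_M+\delta,\\
w\geq-\vartheta+2\delta&\ \Rightarrow\ (v_R+\delta)/\rho(\vartheta)\leq v_M-\delta.
\end{align*}
\end{lemma}

\begin{proof}
The function $v_M(w)-v_L(w)/\rho(\vartheta)$ vanishes at $w=\vartheta$. Its derivative is at least $1$, because $v_M'=1/(1-v_M^2)$ and $v_L'<0$. Since $\rho>1$, this gives the first two implications. The other two follow from $v_R(w)=-v_L(-w)$ and $v_M(w)=-v_M(-w)$.
\end{proof}

\subsection{Separating the neurons}

Distinct neurons can have the same equilibrium. We first move them away from it, so that they relax differently.

\begin{lemma}\label{sep}
There are solutions $W_i:[1,\infty)\to(w_{*,i},w_c)$ of $W_i'=L_i(W_i)$, independent of $\tau$ and $\eta$, with the following properties.
\begin{enumerate}[(i)]
\item There is a capacitance on $[0,2)$, with values in $[\eta,K\eta]$ and equal to $\eta$ on $[1,2)$, under which every neuron satisfies $u_i<0$ and $w_i<w_c$ on $[0,2]$, and
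\[
|v_i(2^-)-v_L(w_i(2))|\leq\delta,\qquad w_i(2)=W_i(2)+O(\tau^3).
\]
\item For $i\neq j$, the functions $W_i$ and $W_j$ agree at only finitely many times in $[2,T_0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $a\in(1,K)$ close to $1$, independently of $\tau$ and $\eta$. On $[0,1)$, let $C$ take the values $\eta$ and $a\eta$ alternately on $2n$ equal intervals. We average the charge equation as in \cite[Section 4]{CMP}. As $n\to\infty$, the function $C^{-k}$ converges weakly to $A_k=(1+a^{-k})/(2\eta^k)$. By the Arzel\`a--Ascoli theorem and uniqueness, $(u,w)$ converges uniformly on $[0,1]$ to the solution of
\[
\bar u'=A_1\bar u-A_3\bar u^3/3-\bar w,\qquad \bar w'=\varepsilon(A_1\bar u-\gamma\bar w+\beta)
\]
starting at $(\eta v_*,w_*)$. The number $\kappa=A_3/A_1^3>1$ does not depend on $\eta$ and tends to $1$ as $a\to1$. The pair $\sqrt\kappa\,(A_1\bar u,\bar w)$ solves the FHN system with constant capacitance $1/A_1\in[\eta,K\eta]$ and with $\beta$ replaced by $\sqrt\kappa\beta$. It starts close to $(v_*,w_*)$. The proof of Lemma \ref{fast} applies to this system, so the pair stays to the left of the middle branch and follows the left one. Thus $\bar u<0$ and $\bar w=\omega+O(\tau^3)$, where
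\[
\omega'=\varepsilon\big(\kappa^{-1/2}v_L(\sqrt\kappa\,\omega)-\gamma\omega+\beta\big),\qquad\omega(0)=w_*.
\]
The negative number $z=\kappa^{-1/2}v_L(\sqrt\kappa\,w_*)$ satisfies $f(z)=w_*+(\kappa-1)z^3/3<w_*$. Hence $z>v_*$ and $\omega'(0)>0$. So $\omega$ increases, and $w_*<\omega(1)<w_c$ if $a$ is close enough to $1$.

Define $W_i$ by $W_i(1)=\omega_i(1)$, and choose $n$ large after $\eta$. With $C(1)=\eta$, the point $(v(1),w(1))$ is close to $(v_*,w_*)$. The solution therefore follows the left branch on $[1,2)$, which proves (i).

The functions $W_i$ are real-analytic and strictly decreasing. If (ii) failed, then $W_i\equiv W_j$, and so $L_i=L_j$ on an interval. Since $v_L$ is not affine on any interval, this forces $\varepsilon_i=\varepsilon_j$, and then $\gamma_i=\gamma_j$ and $\beta_i=\beta_j$.
\end{proof}

\subsection{The pulse train}

The pulses will have ratio close to $\rho(\theta(t))$, where
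\[
\theta(t)=\min\{\theta_{\rm in}+M_0(t-2)/2,\ w_c\},\qquad t\geq2,
\]
and $-2/3<\theta_{\rm in}<\min_iw_{*,i}$. This level reaches $w_c$ before $T_0-1$. The strictly decreasing function $W_i-\theta$ has one zero $\sigma_i\in(2,T_0-1)$, and $\theta(\sigma_i)<w_c$. By Lemma \ref{sep}(ii), an equality $\sigma_i=\sigma_j$ with $i\ne j$ occurs for only finitely many $\theta_{\rm in}$. We fix $\theta_{\rm in}$, independently of $\tau$ and $\eta$, so that the $\sigma_i$ are distinct.

There is $c_0>0$ such that every solution $W\geq w_*$ of $W'=L(W)$ satisfies
\begin{equation}\label{trans}
(W-\theta)'\leq0,\qquad\text{and}\qquad (W-\theta)'\leq-c_0\ \text{ when }W-\theta\geq-c_0 .
\end{equation}
Indeed, $L(W)\leq0$, and $\theta'=M_0/2$ until $\theta=w_c$. After that we use that $L$ is decreasing and $L(w_c)<0$.

For small $\tau$, choose times $2=t_0<t_1<\cdots$ that include $\sigma_1,\dots,\sigma_N$ and $T_0$, with $\tau\leq t_{k+1}-t_k\leq2\tau$, and with spacing exactly $\tau$ after $T_0$. For $p\in Q=[-\tau^2,\tau^2]^N$, set
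\[
\theta_k=\begin{cases}\theta(t_k)+p_i&\text{if }t_k=\sigma_i,\\ \theta(t_k)&\text{otherwise,}\end{cases}
\qquad
C_p(t)=\begin{cases}\eta\rho(\theta_k)&\text{on }[t_k,t_k+\tau/2),\\ \eta&\text{on }[t_k+\tau/2,t_{k+1}).\end{cases}
\]
We call these two kinds of intervals \emph{pulses} and \emph{pauses}. On $[0,2)$, let $C_p$ be the capacitance of Lemma \ref{sep}. Every $C_p$ has values in $[\eta,K\eta]$ and has the form required in Theorem \ref{main}(b). It remains to choose $p$.

Because the voltage jumps, we describe the state of a neuron through its charge. We say that a solution is \emph{down} if $u\leq\eta(v_L+\delta)$, and \emph{up} if $u\geq\eta(v_R-\delta)$. Since $C\geq\eta$, a solution within $\delta$ of the left branch is down.

\begin{lemma}\label{inv}
Let $t\geq2$ and $p\in Q$.
\begin{enumerate}[(i)]
\item Suppose that $u=\eta(v_L+\delta)$ at time $t$, and that either $t$ is in a pause or $w(t)\geq\theta(t)+2\tau^2$. Then $u/\eta-v_L$ has negative right derivative.
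\item A solution that is down stays down and follows the left branch, as long as $w\geq\theta+2\tau^2$ during the pulses.
\item A solution that is up stays up and follows the right branch, as long as $w\leq-\theta-2\tau^2$ during the pulses.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), $v=v_L+\delta$ during a pause. During pulse $k$ we have $w-\theta_k\geq\tau^2\geq2\delta$, so Lemma \ref{jump} gives $v=(v_L+\delta)/\rho(\theta_k)\in[v_L+\delta,v_M-\delta]$. In both cases Lemma \ref{fast}(i) applies. This also gives the invariance in (ii). The same computation shows that $v\leq v_M-\delta$ throughout, so the solution follows the left branch by Lemma \ref{fast}(ii). Part (iii) is symmetric.
\end{proof}

\section{Tuning the pulses: Proof of Theorem \ref{main}}\label{sec3}

Fix a neuron $i$ and a continuous path $\xi\mapsto p(\xi)\in Q$, $0\leq\xi\leq1$, with $p_i(0)=-\tau^2$ and $p_i(1)=\tau^2$. The other coordinates may vary arbitrarily. We will show that some point of the path gives neuron $i$ its prescribed train. The solution $(u,w)$ of this neuron is continuous in $(t,\xi)$, and all estimates are uniform in the path and in the pulse index.

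An \emph{arc} is a closed interval of values of $\xi$. A continuous function \emph{sweeps} $[y_1,y_2]$ on an arc if it takes values in $[y_1,y_2]$ and equals $y_1$ at one end and $y_2$ at the other. If a continuous function takes both values $y_1<y_2$ on an arc, then it sweeps $[y_1,y_2]$ on a subarc.

\begin{definition}[Armed arcs]
An arc is \emph{armed at} $t_k$ if $w(t_k)-\theta_k$ sweeps $[-2\delta,2\delta]$ on it, and $|v(t_k^-)-v_L(w(t_k))|\leq\delta$ at all its points.
\end{definition}

An armed arc thus crosses the threshold of pulse $k$. Put
\[
d=\min\{\mu/4,\ |w_c|/(8B)\}.
\]
On an arc armed at $t_k$, the bound $|w'|\leq B$ gives
\begin{equation}\label{wneg}
w\leq w_c/2\ \text{ on }[t_k,t_k+3d],\qquad w<0\ \text{ on }[t_k,t_k+4d].
\end{equation}

\subsection{Reaching the threshold and following the middle branch}

\begin{lemma}[Arming]\label{arm}
Let $e(\xi)\geq2$ be continuous on an arc, with $\tau\leq t_j-e\leq T_0+D$. Suppose that at time $e$ the solution is down and $w(e)\geq w_*$. Let $W_\xi$ solve $W'=L(W)$ with $W_\xi(e)=w(e)$. If
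\[
\Phi(\xi)=W_\xi(t_j)-\theta_j
\]
takes both values $\pm\tau^2/2$, then some subarc is armed at $t_j$, and its solutions are down on $[e,t_j]$.
\end{lemma}

\begin{proof}
Restrict to a subarc on which $\Phi$ sweeps $[-\tau^2/2,\tau^2/2]$. By \eqref{trans},
\[
W_\xi(t)-\theta(t)\geq c_0(t_j-t)-2\tau^2,\qquad e\leq t\leq t_j .
\]
The earlier pulses end by $t_j-\tau/2$, so $W_\xi\geq\theta+3\tau^2$ during them. As long as Lemma \ref{inv}(ii) applies, \eqref{track} gives $w=W_\xi+O(\tau^3)$. Its hypothesis therefore cannot fail before $t_j$, and the solution is down on $[e,t_j]$. By Lemma \ref{fast}(ii), it is within $\delta$ of the left branch at the end of the last pause. Finally, $w(t_j)-\theta_j=\Phi+O(\tau^3)$ sweeps $[-2\delta,2\delta]$ on a further subarc.
\end{proof}

The next lemma is the main step. Part of an armed arc follows the middle branch through many pulses, and we can choose when and on which side it leaves. Consider the strip
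\[
\Sigma=\{(u,w):\ \eta(v_L(w)+\delta)\leq u\leq0\}.
\]
Its \emph{left side} is $u=\eta(v_L+\delta)$ and its \emph{right side} is $u=0$.

\begin{lemma}[Delayed exit]\label{ride}
Let an arc be armed at $t_k$, and let $Y'=M(Y)$ with $Y(t_k)=\theta(t_k)$. Choose a side of $\Sigma$ and times $t_k+\tau\leq e_1<e_2\leq t_k+3d$. Then there are a subarc and a continuous function $e(\xi)$ sweeping $[e_1,e_2]$ on it, such that the solution lies on the chosen side at time $e$, and
\[
u<0\ \text{ on }[t_k,e),\qquad w=Y+O(\tau^2)\ \text{ on }[t_k,e].
\]
\end{lemma}

\begin{proof}
Let $t'=t_k+\tau/2$. By Lemma \ref{jump}, $v(t_k)\leq v_M-\delta$ at one end of the arc and $v(t_k)\geq v_M+\delta$ at the other. These two solutions finish the pulse within $\delta$ of the left and right branches. At time $t'$ they therefore lie on opposite sides of $\Sigma$. Restrict to a subarc on which $u/(\eta(v_L+\delta))$, evaluated at $t'$, sweeps $[0,1]$. Let $e(\xi)$ be the first time in $[t',t_k+4d]$ at which the solution is on a side of $\Sigma$. If there is none, put $e=t_k+4d$.

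By \eqref{zero} and \eqref{wneg}, a charge that reaches zero becomes and stays positive during this time. Hence $u<0$ on $[t_k,e)$, and the solution is not within $\delta$ of the right branch there. It is not within $\delta$ of the left branch either. On $[t',e)$ this would make it down. On $[t_k,t')$ it would persist to the end of the pulse and give
\[
u(t')\leq\eta\rho(\theta_k)(v_L+\delta)<\eta(v_L+\delta).
\]
By Lemma \ref{fast}(ii), the solution is therefore within $\delta$ of the middle branch, except possibly during the last $\tau^4$ before each jump and before $e$. Since $w(t_k)=\theta(t_k)+O(\tau^2)$, \eqref{track} gives $w=Y+O(\tau^2)$ on $[t_k,e]$.

Now $Y'\geq M_0$ and $\theta'\leq M_0/2$, so
\[
w(t)-\theta(t)\geq M_0(t-t_k)/2-O(\tau^2)\geq2\tau^2,\qquad t'\leq t\leq e .
\]
By Lemma \ref{inv}(i) and \eqref{zero}, a solution that meets either side at time $e$ leaves $\Sigma$ immediately. It follows that $e$ is continuous, and that the side reached is locally constant on $\{e<t_k+4d\}$. The two ends of the subarc have $e=t'$ and reach different sides. Moving inward from the end with the chosen side, $e$ must therefore attain $t_k+4d$ before the side can change. This part of the arc contains a subarc on which $e$ sweeps $[e_1,e_2]$.
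\end{proof}

\subsection{Waiting and firing}

We now show that an armed arc can be armed again later, either with no spike or with exactly one. To count spikes after passing to a limit, we also record that the solutions avoid the open set
\[
\Omega=\{(u,w):\ |u|<\eta/2,\ |w|<|w_c|/2\}.
\]
Solutions that are up or down lie outside $\Omega$.

\begin{lemma}[Waiting]\label{wait}
Let an arc be armed at $t_k\geq\sigma_i$, and let $t_j\geq t_k+d$. Then some subarc is armed at $t_j$, and its solutions satisfy $u<0$ and avoid $\Omega$ on $[t_k,t_j]$.
\end{lemma}

\begin{proof}
By splitting $[t_k,t_j]$ at pulse times, we may assume that $d\leq t_j-t_k\leq3d$. Then \eqref{wneg} excludes $\Omega$. Apply Lemma \ref{ride} with the left side, $e_1=t_k+\tau$ and $e_2=t_j-\tau$. At time $e$ the solution is down, and $w(e)\geq\theta(\sigma_i)-O(\tau^2)>w_*$.

Consider the function $\Phi$ of Lemma \ref{arm}. At the end where $e=e_2$, we have $\Phi\geq M_0d/2-O(\tau)$. At the end where $e=e_1$, we have $w(e)-\theta(e)=O(\tau)$, so \eqref{trans} gives $\Phi\leq-c_0d+O(\tau)$. Lemma \ref{arm} completes the proof.
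\end{proof}

\begin{lemma}[Firing]\label{fire}
Let an arc be armed at $t_k\geq T_0$. Then some subarc is armed at a time $t_j\in[t_k+D,t_k+D+d]$, and its solutions have the following properties on $[t_k,t_j]$. They avoid $\Omega$, they have exactly one spike, its onset is in $[t_k+d/2,t_k+d]$, and they are up on $[t_k+2d,t_k+3d]$.
\end{lemma}

\begin{proof}
Here $\theta\equiv w_c$ and all pulses have ratio $K$. Apply Lemma \ref{ride} with the right side, so that $x=e-t_k$ sweeps $[d/2,d]$. Write $y(x)=Y(t_k+x)$.

\emph{Start of the spike.} After time $e$, and while $0\leq u\leq\eta(v_R-\delta)$, we have $0\leq v\leq v_R-\delta$. By \eqref{wneg} and Lemma \ref{fast}(i), the solution is up at most $\tau^4$ later. By Lemma \ref{inv}(iii), it stays up and follows the right branch until the first time $s$ at which $w=-w_c-2\tau^2$. We have $s>t_k+3d$ by \eqref{wneg}, and
\[
s=t_k+P(x)+O(\tau^2),\qquad P(x)=x+\int_{y(x)}^{-w_c}\frac{dw}{R(w)} .
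\]

\emph{End of the spike.} We claim that the solution is down at some time in $[s,s+3\tau]$. If not, it is never within $\delta$ of the left branch in that interval. By Lemma \ref{fast}(ii), it is then within $\delta$ of the middle or right branch, except for a time $O(\tau^4)$. Hence
\[
w(t)\geq w(s)+M_0(t-s)-O(\tau^4).
\]
At a pulse time $t_q\in[s+\tau,s+2\tau]$, this gives $w(t_q)\geq-w_c+2\delta$. Also $v(t_q^-)\leq v_R+\delta$ by Lemma \ref{fast}(ii). The last implication of Lemma \ref{jump} gives $v(t_q)\leq v_M-\delta$. So the solution comes within $\delta$ of the left branch by time $t_q+\tau^4$, a contradiction.

On $[s,s+3\tau]$ we have $w=-w_c+O(\tau)>0$. Thus the solution avoids $\Omega$, and by \eqref{zero} its charge changes sign exactly once. Put $e^*=t_k+P(x)+d$, which is continuous in $\xi$. Since $Bd\leq|w_c|/8$, we have $w>0$ on $[s,e^*]$. By Lemma \ref{inv}(ii), once the solution is down it stays down and follows the left branch until $e^*$.

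\emph{Return to threshold.} Let $D_L=\int_{w_c}^{-w_c}dw/|L(w)|$, so that $D_L\geq2|w_c|/B\geq16d$. The solution of $W'=L(W)$ with $W(e^*)=w(e^*)$ reaches $w_c$ at the time
\begin{equation}\label{return}
t_k+P(x)+D_L+O(\tau).
\end{equation}
We have
\[
P(0)+D_L=D,\qquad P'(x)=1-\frac{M(y(x))}{R(y(x))}\in(0,1).
\]
Choose a pulse time $t_j$ within $\tau$ of $t_k+P(3d/4)+D_L$. Then $D\leq t_j-t_k\leq D+d$ and $t_j-e^*\geq D_L-2d\geq\tau$. For $x=d/2$ the time \eqref{return} is earlier than $t_j$, and for $x=d$ it is later. Both differences have a positive lower bound independent of $\tau$. By \eqref{trans}, Lemma \ref{arm} applies with $e^*$ in place of $e$.
\end{proof}

\subsection{Proof of Theorem \ref{main} and Corollary \ref{iff}}

Let $a_n$ be the first pulse time with $a_n\geq s_{i,n}$, so that $a_n<s_{i,n}+\tau$. Let $Z_i$ be the set of $p\in Q$ for which the solution of neuron $i$ has the following properties.
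\begin{enumerate}[(1)]
\item It never enters $\Omega$.
\item It has exactly one onset in each $[a_n+d/2,a_n+d]$, and no other onset.
\item For each $n$, it is up with $w\leq w_c/2$ on $[a_n+2d,a_n+3d]$, and $u(a_n+D_i+d)\leq0$.
\end{enumerate}
If $p\in Z_i$, then neuron $i$ satisfies Theorem \ref{main}(a). For the amplitude, note that during a pause in $[a_n+2d,a_n+3d]$ we have $v\geq v_R(w_c/2)-\delta>\sqrt3$.

The set $Z_i$ is closed. Indeed, (1) and (3) are closed conditions. Under (1), equation \eqref{zero} gives $|u'|\geq|w_c|/2$ at every zero of $u$. For a convergent sequence in $Z_i$, a limit of onsets is therefore an onset, and every onset of the limit solution is a limit of onsets. So (2) passes to the limit.

Next, $Z_i$ meets the path fixed at the beginning of this section. Apply Lemma \ref{arm} with $e=2$ and $t_j=\sigma_i$. By Lemma \ref{sep}, $\Phi=-p_i+O(\tau^3)$, so we obtain an arc armed at $\sigma_i$. Its solutions have not fired or entered $\Omega$. Since $a_1\geq\sigma_i+1$, Lemma \ref{wait} gives a subarc armed at $a_1$. Lemma \ref{fire} then gives the first spike and a subarc armed at some $t_j\leq a_1+D_i+d$. Since
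\[
a_2-(a_1+D_i+d)\geq\mu-\tau-d\geq d,
\]
we can wait until $a_2$ and repeat. If the train is empty, or once it is exhausted, we apply Lemma \ref{wait} indefinitely. The resulting nested compact arcs have a common point $\xi$, and $p(\xi)\in Z_i$.

Thus, for every $i$, the closed set $Z_i$ meets every path in $Q$ that joins the faces $p_i=\pm\tau^2$. By Theorem \ref{cut} in the appendix, there is $p\in Z_1\cap\dots\cap Z_N$. The capacitance $C_p$ proves Theorem \ref{main}. \qed

\medskip
For Corollary \ref{iff}, assume (i) and let $g>0$ be a lower bound for the gaps. As $K\to\infty$ we have $w_c\to0$, so $D_i\leq g/2$ for large $K$. The time $T_0$ does not depend on $K$. Theorem \ref{main} then gives (ii) for all $\mu\leq\min\{1,g/2\}$. Conversely, two neurons with the same parameters have the same solution for every capacitance, so (ii) implies (i). \qed

\section{Conductance-based models: Proof of Theorem \ref{subset}}\label{sec4}

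When the threshold ratios are close, every neuron can stay near its middle branch until all the pulses have been delivered. No return to threshold is needed.

\emph{Constants.} Fix $K'\in(v_*/\vth,K)$. Choose a small closed ellipsoid $X$ centered at $x_*$, a ball $U$ centered at $\lambda_0$, and $c>0$, so that the following hold for $x\in X$ and $\lambda\in U$:
\begin{itemize}
\item the only zeros of $F$ in $[2Kv_*,\Theta]$ are the simple zeros $v_L<v_M$, and $v_L>2v_*$;
\item $\rho<K'$, $\ v_M/K'<\vth/K$, and $\nabla_x\rho\cdot G(v_M,x)\geq2c$;
\item $G(v_L(x),x)$ points strictly into $X$ on $\partial X$.
\end{itemize}
For the last item, take $X$ to be a sublevel set of a quadratic Lyapunov function given by (H2).

Replace $v$ by $\min\{v,\Theta\}$ inside $F$ and $G$. This does not change a solution before it reaches $\Theta$. While $x\in X$ and $\eta\leq C\leq K\eta$, the inequality $u\geq2K\eta v_*$ is preserved, since $F>0$ on $[2Kv_*,2v_*]$. Hence $x'$ is bounded. After shrinking $U$, there is $T>0$ such that every solution starting at rest has $x\in X$ on $[0,T]$. Shrink $U$ again so that any two threshold ratios differ by less than $cT/4$.

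\emph{Pulses.} Number the neurons so that their threshold ratios satisfy $\rho_1<\dots<\rho_N$. Put
\[
t_i=T/4+(\rho_i-\rho_1)/c\leq T/2,\qquad g=\min\{T/4,\ t_2-t_1,\dots,t_N-t_{N-1}\}.
\]
Choose $0<\zeta<cg/2$ with $1<\rho_i-\zeta$ and $\rho_i+\zeta<K'$ for all $i$. For $p\in[-\zeta,\zeta]^N$, let $C_p=\eta(\rho_i+p_i)$ on $[t_i,t_i+g/2)$, and $C_p=\eta$ elsewhere.

We take $\delta$ small and then $\eta$ small, and write $o(1)$ for errors that tend to zero uniformly in $p$. The proof of Lemma \ref{fast} shows the following for constant $C$. A solution with $v\leq v_M-\delta$ comes within $\delta$ of $v_L$ in time $o(1)$ and stays there. A solution with $v\geq v_M+\delta$ exceeds $\Theta$ in time $o(1)$ and stays above it while $x\in X$. Define the closed sets
\[
Z_i=\{p:\ u_i(T)\geq\eta\Theta\}\ \ (i\in S),\qquad
Z_i=\{p:\ u_i(T)\leq\eta(v_L+\delta)\}\ \ (i\notin S).
\]

\emph{Each $Z_i$ meets every path from $p_i=-\zeta$ to $p_i=\zeta$.} The pulses before $t_i$ have ratio at most $\rho_i-cg/2$. By induction over these pulses, each leaves neuron $i$ to the left of $v_M-\delta$. Up to time $t_i$ this neuron therefore has $x=x_*(\lambda_i)+o(1)$, and $v(t_i^-)=v_L+o(1)$. Pulse $i$ leaves it to the left of $v_M-\delta$ if $p_i=-\zeta$, and takes it to the right of $v_M+\delta$ if $p_i=\zeta$.

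Hence a subarc crosses the strip $\eta(v_L+\delta)\leq u\leq0$ at time $t_i+g/2$. Let $e$ be the first time from then on at which the solution meets a side, or $T$ if that is earlier. As in Lemma \ref{ride}, the solution is within $\delta$ of $v_M$ on $[t_i,e]$, except for a time $o(1)$. So
\[
\rho(x(t))\geq\rho_i+2c(t-t_i)-o(1),\qquad t_i\leq t\leq e.
\]
During a later pulse $j$, the right-hand side is at least $\rho_j+cg-o(1)$. This exceeds $\rho_j+p_j$ by a fixed amount. On the left side of the strip we therefore have $v\in[v_L+\delta,v_M-\delta]$, and the solution leaves immediately. It also leaves immediately on the right side, since $F(0,x)>0$.

By the connectedness argument of Lemma \ref{ride}, for either side there is a point of the path that exits through that side at time $3T/4$. All pulses have ended by then. Exit on the right gives $u(T)\geq\eta\Theta$, and exit on the left gives $u(T)\leq\eta(v_L+\delta)$. So the path meets $Z_i$.

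\emph{Conclusion.} Theorem \ref{cut} gives $p\in\bigcap_iZ_i$, and (a) follows. Let $i\notin S$. The inequality $u\geq\eta(v_M+\delta)$ implies $v\geq v_M+\delta$, so it would persist until $T$ if it ever held. It therefore never holds on $[0,T]$, and there
\[
v<(v_M+\delta)/K'<\vth/K .
\]
Since $C_p=\eta$ after $3T/4$, the solution is within $\delta$ of $v_L$ at time $T$, and remains so while $x\in X$. For small $\delta$, the field $G(v,x)$ then points into $X$ on $\partial X$. Hence $x$ never leaves $X$, which proves (b). \qed

\subsection{Proof of Corollary \ref{HH}}

We use the notation of Appendix \ref{appHH}. At $x=x_*$, write $F=I_{\rm in}-I_{\rm out}$, where
\[
I_{\rm in}(v)=120h_*m_\infty(v)^3(50-v),\qquad I_{\rm out}(v)=36n_*^4(v+77)+0.3(v+54.387).
\]
The function $I_{\rm out}$ is affine with slope greater than $0.63$, and $I_{\rm out}\leq0.68v+45.6$ for $v\geq-77$.

We first show that $F$ is strictly convex for $v\leq-50$. With $z=(v+40)/10$, let
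\[
k=\frac{d}{dv}\log\frac{\alpha_m}{\beta_m}=\frac1{18}+\frac1{10}\left(\frac1z-\frac1{e^z-1}\right).
\]
The bracket is the mean of the probability density proportional to $e^{-zs}$ on $[0,1]$, and its $z$-derivative is minus the variance. Hence $0.105<k<0.156$ and $|k'|<0.003$ for $z<0$. Put $\varphi=\log I_{\rm in}$. For $v\leq-50$ we have $m_\infty<0.26$, and so
\begin{align*}
\varphi'&=3(1-m_\infty)k-\frac1{50-v}\in(0.22,0.47),\\
\varphi''&=3(1-m_\infty)(k'-m_\infty k^2)-\frac1{(50-v)^2}>-0.03 .
\end{align*}
Thus $F''=(\varphi''+\varphi'^2)I_{\rm in}>0$.

Since $I_{\rm in}(v_*)<1.31$, we get $F'(v_*)<1.31\cdot0.47-0.63<0$. Also $I_{\rm in}(-60)>6>I_{\rm out}(-60)$. So $F$ has exactly one more zero $\vth$ in $(-\infty,-50]$. It is simple and lies in $(v_*,-60)$. Next, $m_\infty>1/4$ on $[-50,-40]$ and $m_\infty>1/2$ on $[-40,40]$. On both intervals this gives $I_{\rm in}>87>I_{\rm out}$. Hence (H1) holds with $\Theta=40$. Moreover $v_*/\vth<1.1$ and $\vth/1.1<-54$.

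At both zeros, $F_h>0$ and $F_n<0$. Therefore $v_L$ increases with $h$ and decreases with $n$, while $v_M$ does the opposite. Let $r_h$ and $r_n$ be the sums $\alpha_h+\beta_h$ and $\alpha_n+\beta_n$ at $v_*$. The matrix in (H2) is
\[
\operatorname{diag}(r_h,r_n)\,(-\mathrm{Id}+ab^{\top}),\qquad a=(h_\infty',n_\infty')^\top,\quad b=\nabla_xv_L .
\]
Since $h_\infty'<0<n_\infty'$, both products $a_1b_1$ and $a_2b_2$ are negative. The trace is then negative and the determinant $r_hr_n(1-a\cdot b)$ is positive, which proves (H2).

At $(\vth,x_*)$ we have $h'<0$ and $n'>0$. In this direction $|v_L|$ increases and $|v_M|$ decreases, which proves (H3).

Finally, the threshold ratio is a real-analytic function of $\lambda$ on the ball $U$. Increase $g_{Na}$ and adjust $E_L$ so that the rest state does not change. Since $I_{\rm in}(\vth)>I_{\rm in}(v_*)$, this moves $\vth$. So the threshold ratio is not constant, and two neurons have equal ratios only on a null set of parameters. \qed

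\section{Conclusions}

For uncoupled excitable FHN neurons, equality of parameters is the only obstacle to prescribing separated spike trains independently through a shared capacitance. In the slow--fast regime, the modulation ratio need only exceed the one that fires the least excitable neuron with a single jump. The preparation time and the refractory periods do not grow with the number of neurons. The same mechanism selects arbitrary subsets of similar HH neurons with instantaneous sodium activation and distinct threshold ratios.

The cost of this selectivity is precision. The trains are stored in $N$ real numbers and are read out by trajectories near a repelling branch, so we expect strong sensitivity to noise and to errors in the parameters. We also give no quantitative bound on $\eta$. It remains open how many neurons can be addressed at physiological time scales and a given noise level, and whether the result holds for the full HH system.

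\appendix

\section{The intersection theorem}

We use the following consequence of the Poincar\'e--Miranda theorem; see \cite[Theorem 3.2]{PZ}.

\begin{theorem}\label{cut}
Let $Q=[-\zeta,\zeta]^N$ with $\zeta>0$. For each $i$, let $Z_i\subset Q$ be a closed set that meets every continuous path in $Q$ from the face $p_i=-\zeta$ to the face $p_i=\zeta$. Then $Z_1\cap\dots\cap Z_N\neq\emptyset$.
\end{theorem}

\section{HH equations}\label{appHH}

We use the model of \cite{HH52} with the voltage $v$ in mV and the sodium activation replaced by its steady state. In \eqref{gen}, $x=(h,n)$ and
\[
F=g_{Na}m_\infty(v)^3h\,(50-v)-g_Kn^4(v+77)-g_L(v-E_L).
\]
The gates satisfy $y'=\alpha_y(1-y)-\beta_yy$ for $y=h,n$. We write $y_\infty=\alpha_y/(\alpha_y+\beta_y)$ for $y=m,h,n$, where
\begin{align*}
\alpha_m&=\frac{0.1(v+40)}{1-e^{-(v+40)/10}},&\beta_m&=4e^{-(v+65)/18},\\
\alpha_h&=0.07e^{-(v+65)/20},&\beta_h&=\frac1{1+e^{-(v+35)/10}},\\
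\alpha_n&=\frac{0.01(v+55)}{1-e^{-(v+55)/10}},&\beta_n&=0.125e^{-(v+65)/80}.
\end{align*}
The classical parameters are $(g_{Na},g_K,g_L)=(120,36,0.3)$~mS/cm$^2$ and $E_L=-54.387$~mV. To the digits shown, the rest state is $v_*=-65.0$, $h_*=0.596$, $n_*=0.318$. The increasing function $m_\infty$ takes the values $0.053$, $0.094$, $0.251$ and $0.501$ at $v_*$, $-60$, $-50$ and $-40$.

\end{document}
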